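\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Mean-field backward stochastic differential equations and the Allais paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $U$ be a preference over laws on a compact interval, with a twice continuously differentiable local utility $u(y,\mu)$ in the sense of Machina, $u'>0$. We attach to it the mean-field backward stochastic differential equation (mean-field bsde)
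\begin{align*}
dY(t)={}&-\Big\{\frac{u''(Y,\mu)}{2u'(Y,\mu)}|Z|^2+\int_{\RR_0}\Big(\frac{u(Y+K,\mu)-u(Y,\mu)}{u'(Y,\mu)}-K\Big)\nu(d\zeta)\Big\}dt\\
&+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),
\end{align*}
where $\mu=\mu(t)$ is the law of $Y(t)$. We prove that three properties are equivalent: this equation is uniquely solvable and obeys the comparison theorem; $U$ extends to a monotone, time-consistent nonlinear expectation, the zero-one law not being required; $U$ displays no Allais paradox. In a Brownian filtration the extension is unique, so it is always given by the bsde. In a Poisson filtration uniqueness can fail. With one more derivative and Lipschitz dependence on the law, the equation is well posed on every horizon, whether or not the paradox occurs. We apply the results to mean-variance, shortfall and rank-dependent criteria.
\end{abstract}
\maketitle

\section{Introduction}

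Recursive utilities in continuous time are solutions of backward stochastic differential equations (bsde's). Without intermediate consumption and discounting, the utility that Duffie and Epstein \cite{DE} assign to a payoff $\xi$ solves
\[
dY(t)=\tfrac12A(Y(t))|Z(t)|^2dt+Z(t)dB(t),\qquad Y(T)=\xi .
\]
This is expected utility, since $Y(t)=v^{-1}(\EE^{\cF_t}[v(\xi)])$ with $-v''/v'=A$. Agram, Hu and \O ksendal \cite{AHO} introduced mean-field recursive utility with jumps, where the driver also depends on expectations of the solution. They proved a comparison theorem for Lipschitz drivers that increase with $\EE[Y(t)]$, and observed that no such theorem is expected in general; see also Buckdahn \textit{et al} \cite{BLP}. Two questions arise. Which preferences become recursive once the law enters the driver? And what does the comparison theorem say about a preference?

We answer both questions for smooth preferences that depend only on the law of a bounded payoff. Fix $I=[a,b]$. Let $\cP$ be the set of probability measures on $I$, with the first order stochastic order $\preceq$, and let $L_t$ be the set of $I$-valued $\cF_t$-measurable random variables. For a continuous and strictly increasing $U:\cP\to\RR$ we write $U(\xi)=U(\cL(\xi))$.

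A \emph{dynamic extension} of $U$ is a family of maps $\cE_t:L_T\to L_t$, $0\le t\le T$, such that
\begin{itemize}
\item[(E1)] $\cE_t\xi\le\cE_t\xi'$ whenever $\xi\le\xi'$;
\item[(E2)] $\cE_t\xi=\xi$ for $\xi\in L_t$;
\item[(E3)] $\cE_s\cE_t=\cE_s$ for $s\le t$;
\item[(E4)] the constant $\cE_0\xi$ is the certainty equivalent of $\xi$, that is, $U(\cE_0\xi)=U(\xi)$.
\end{itemize}
The first three are the usual properties of a filtration-consistent nonlinear expectation (Coquet \textit{et al} \cite{CHMP}). We leave out the zero-one law, which requires $\cE_t\xi$ on an event $D\in\cF_t$ to depend only on $\xi1_D$. No convexity, continuity or domination is imposed on $\cE_t$.

We say that $U$ \emph{displays the Allais paradox} if there are $p\in(0,1)$, $c\in I$ and $P,Q,Q'\in\cP$ with $Q\preceq Q'$ and
\begin{equation}\label{allais}
\begin{aligned}
U(pP+(1-p)Q)&>U(p\delta_c+(1-p)Q),\\
U(pP+(1-p)Q')&<U(p\delta_c+(1-p)Q').
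\end{aligned}
\end{equation}
Thus improving a common consequence turns the agent from the gamble $P$ to the sure amount $c$. The example of Allais \cite{Al} has $p=0.11$, $c=1$, $P=\frac1{11}\delta_0+\frac{10}{11}\delta_5$, $Q=\delta_0$ and $Q'=\delta_1$.

With the zero-one law, time consistency and law invariance leave only expected utility, and among risk measures only the entropic family. This is the theorem of Kupper and Schachermayer \cite{KS}. Bensaid \textit{et al} \cite{BDMS} obtained a version for quadratic bsde's, and Beiglb\"ock \textit{et al} \cite{BPS} studied the weaker notion of adapted law invariance. Machina \cite{M89} argued that an agent with non-expected utility should take account of risks already borne, which amounts to giving up the zero-one law. Related constructions are those of Pflug and Pichler \cite{PP} for coherent risk measures, and of Ma \textit{et al} \cite{MWZ} for distorted expectations of monotone functions of a scalar diffusion.

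Let $u(y,\mu)$ be the local utility of $U$ (Machina \cite{M82}, recalled in Section 2), let primes denote derivatives in $y$, and let $A=-u''/u'$ be its Arrow--Pratt index. Our equation is
\begin{equation}\label{bsde}
\begin{cases}
dY(t)=-f(Y(t-),Z(t),K(t,\cdot),\cL(Y(t)))dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\\
Y(T)=\xi,
\end{cases}
\end{equation}
where
\[
f(y,z,k,\mu)=-\tfrac12A(y,\mu)|z|^2+\int_{\RR_0}\Big(\frac{u(y+k(\zeta),\mu)-u(y,\mu)}{u'(y,\mu)}-k(\zeta)\Big)\nu(d\zeta).
\]
Duffie and Epstein evaluate the index at a point mass. Here it is evaluated at the unconditional law of $Y(t)$. Quadratic mean-field bsde's have been studied by Hibon \textit{et al} \cite{HHT}, by Hao \textit{et al} \cite{HHTW} and, with jumps, by Jiang \textit{et al} \cite{JLS}. As far as we know, their results do not cover \eqref{bsde}, whose sensitivity to $y$ and $\mu$ is itself of order $|z|^2$.

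Our results are the following. In (1)--(3), $u'$ and $u''$ are jointly continuous and $u'>0$.
\begin{itemize}
\item[(1)] Along every solution of \eqref{bsde}, $U(Y(t))$ is constant. If $A$ is continuously differentiable in $y$ and Lipschitz in $\mu$, the equation is well posed on every horizon (Theorem \ref{exist}). Every such preference is therefore a mean-field recursive utility.
\item[(2)] Equation \eqref{bsde} is uniquely solvable and obeys the comparison theorem if and only if $U$ has a dynamic extension, and if and only if $U$ does not display the Allais paradox (Theorem \ref{comp}). No Lipschitz condition is needed.
\item[(3)] In a Brownian filtration every dynamic extension of $U$ is given by \eqref{bsde} (Theorem \ref{rep}). With (2), this gives for smooth preferences the counterpart of the Kupper--Schachermayer theorem without the zero-one law. In a Poisson filtration there can be other extensions (Proposition \ref{poisson}).
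\item[(4)] Mean-variance utility, in its range of monotonicity, and an infinite-dimensional family of convex shortfall risk measures have dynamic extensions. Rank-dependent utility with a nonlinear $C^1$ distortion of positive derivative has none (Section \ref{examples}).
\end{itemize}

\section{Local utility functions}

This section collects the facts about preferences and drivers that we use.

Let $B$ be a Brownian motion of dimension $d\ge1$, and $N$ an independent Poisson random measure on $[0,T]\times\RR_0$, $\RR_0=\RR\setminus\{0\}$, with compensated measure $\tilde N$. Its L\'evy measure $\nu$ may be zero or infinite. Let $(\cF_t)$ be their augmented filtration and $\EE^{\cF_t}=\EE[\,\cdot\,|\cF_t]$. Square integrable martingales are stochastic integrals with respect to $B$ and $\tilde N$, martingales do not jump at predictable times, and $\cF_t$ is atomless for $t>0$. The Wasserstein distance $W$ of order one makes $\cP$ compact.

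We use three levels of smoothness. Each includes the preceding ones.

\begin{assumption}\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] There is a continuous function $u:I\times\cP\to\RR$, strictly increasing in $y$, such that
\begin{equation}\label{local}
U(\mu')-U(\mu)=\int_0^1\!\int_Iu\big(y,(1-\theta)\mu+\theta\mu'\big)\,(\mu'-\mu)(dy)\,d\theta,\qquad\mu,\mu'\in\cP .
\end{equation}
\item[(b)] The derivatives $u'$, $u''$ exist and are continuous on $I\times\cP$, and $u'>0$.
\item[(c)] The derivative $\partial_yA$ exists and is continuous on $I\times\cP$, and $|A(y,\mu)-A(y,\mu')|\le CW(\mu,\mu')$.
\end{itemize}
\end{assumption}

For instance, (c) holds for $U(\xi)=F(\EE[\varphi(\xi)])$ if $F\in C^2(\RR^n)$, $\varphi\in C^3(I;\RR^n)$ and $\nabla F(\int\varphi\,d\mu)\cdot\varphi'(y)>0$ on $I\times\cP$.

From now on $C$ denotes positive constants that depend only on $u$ and $I$. Under (a), $U$ is continuous and strictly increasing. Under (b), \eqref{local} gives
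\begin{equation}\label{bilip}
C^{-1}\EE[\xi'-\xi]\le U(\xi')-U(\xi)\le C\,\EE[\xi'-\xi]\qquad\text{for }\xi\le\xi' .
\end{equation}
We define the local certainty equivalents
\[
c(P,\mu)=u(\cdot,\mu)^{-1}\Big(\int u(y,\mu)P(dy)\Big),\qquad
\cC_t(\xi,\mu)=u(\cdot,\mu)^{-1}\big(\EE^{\cF_t}[u(\xi,\mu)]\big).
\]
The function $c$ is continuous on $\cP\times\cP$.

The link between the Allais paradox and the monotonicity of the index in $\mu$ is due to Machina \cite{M82}. We prove it in the form needed here.

\begin{lemma}\label{fan}
Under Assumption \ref{ass}(a), $U$ does not display the Allais paradox if and only if
\begin{equation}\label{fanc}
c(P,\mu)\le c(P,\mu')\qquad\text{for all }P\in\cP\text{ and }\mu\preceq\mu' .
\end{equation}
Under (b), this is equivalent to
\begin{equation}\label{fanA}
A(y,\mu)\ge A(y,\mu')\qquad\text{for all }y\in I\text{ and }\mu\preceq\mu' .
\end{equation}
\end{lemma}

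\begin{proof}
The equivalence of \eqref{fanc} and \eqref{fanA} is the theorem of Pratt \cite{Pr}, applied to $u(\cdot,\mu)$ and $u(\cdot,\mu')$.

If \eqref{fanc} fails, choose $Q\preceq Q'$, $P$ and $c$ with $c(P,Q)>c>c(P,Q')$. By \eqref{local},
\[
U(pP+(1-p)Q)-U(p\delta_c+(1-p)Q)=p\int u(y,Q)(P-\delta_c)(dy)+o(p),
\]
and likewise for $Q'$. Hence \eqref{allais} holds for small $p$.

Conversely, assume \eqref{fanc} and fix $p$, $P$ and $Q\preceq Q'$. For $S\in\cP$ put
\[
V(S)=U(pS+(1-p)Q),\quad V'(S)=U(pS+(1-p)Q'),\quad\gamma(S)=c(S,pS+(1-p)Q).
\]
Euler polygons and the Arzel\`a--Ascoli theorem give a continuous curve in $\cP$ with
\[
S_r=P+\int_0^r(\delta_{\gamma(S_s)}-S_s)ds=e^{-r}P+\int_0^re^{s-r}\delta_{\gamma(S_s)}ds,\qquad r\ge0 .
\]
This curve is Lipschitz in total variation. So \eqref{local} yields $\frac d{dr}V(S_r)=0$ and, by \eqref{fanc},
\[
\frac d{dr}V'(S_r)=p\int u\big(y,pS_r+(1-p)Q'\big)\,(\delta_{\gamma(S_r)}-S_r)(dy)\le0 .
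\]
Let $x=\limsup_{r\to\infty}\gamma(S_r)$, and take $r_n\to\infty$ with $\gamma(S_{r_n})\to x$ and $S_{r_n}\to S$. Then $S$ is carried by $[a,x]$ and $\gamma(S)=x$, which forces $S=\delta_x$. Thus $V(\delta_x)=V(P)$ and $V'(\delta_x)\le V'(P)$. The two inequalities \eqref{allais} would now give both $x>c$ and $x<c$.
\end{proof}

It is convenient to label drivers by their index. For $\alpha\in C(I)$, let $v_\alpha$ be any $C^2$ function with $v_\alpha'>0$ and $-v_\alpha''/v_\alpha'=\alpha$. On the convex set where $y,y+k\in I$, put
\[
G_\alpha(y,k)=\frac{v_\alpha(y+k)-v_\alpha(y)}{v_\alpha'(y)}-k=\int_0^k\Big(e^{-\int_0^r\alpha(y+s)ds}-1\Big)dr,
\]
and set
\[
f_\alpha(y,z,k)=-\tfrac12\alpha(y)|z|^2+\int_{\RR_0}G_\alpha(y,k(\zeta))\nu(d\zeta),\qquad q^2=|z|^2+\|k\|_{L^2_\nu}^2 .
\]
The driver of \eqref{bsde} is $f_{A(\cdot,\mu)}$, and $f_0=0$.

For indices in a fixed bounded subset of $C(I)$, the integral formula gives, for both signs of $k$,
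\begin{equation}\label{order}
f_\alpha-f_\beta\le C\|(\beta-\alpha)^+\|_\infty\,q^2,\qquad f_{\alpha-1}-f_\alpha\ge C^{-1}q^2 .
\end{equation}
In particular $f_\alpha$ decreases with $\alpha$. The formula also gives $|\partial_kG_\alpha|\le C\|\alpha\|_\infty|k|$ and $|\partial_yG_\alpha|\le C\|\alpha'\|_\infty k^2$. Hence
\begin{multline}\label{lip}
|f_\alpha(y_1,z_1,k_1)-f_\alpha(y_2,z_2,k_2)|\\
\le C\|\alpha\|_{C^1}\Big((q_1^2+q_2^2)|y_1-y_2|+(q_1+q_2)\big(|z_1-z_2|+\|k_1-k_2\|_{L^2_\nu}\big)\Big).
\end{multline}

Finally, let $dY=d\Lambda+ZdB+\int K\tilde N(dt,d\zeta)$ be $I$-valued, with $\Lambda$ continuous of finite variation and $Z,K$ square integrable. Then $Y(t-)+K(t,\zeta)\in I$ almost everywhere, and It\^o's formula reads
\begin{equation}\label{ito}
dv_\beta(Y)=v_\beta'(Y)\big(d\Lambda+f_\beta(Y,Z,K)dt\big)+dM,
\end{equation}
where $M$ is a martingale. As here, we write $Y$ for $Y(t-)$ in integrands.

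\section{Mean-field bsde's}

Assumption \ref{ass}(b) holds throughout this section. Let $\varpi$ be a continuous increasing modulus of continuity of the map $\mu\mapsto A(\cdot,\mu)\in C(I)$.

\subsection{Existence and uniqueness of the solution}

\begin{definition}
Let $\xi\in L_T$ and $\eps\ge0$. An \emph{$\eps$-solution} consists of an adapted c\`adl\`ag process $Y$ with values in $I$ and of predictable square integrable $Z,K$ such that
\[
Y(t)=\xi+\int_t^Tf_{\alpha(s)}(Y(s),Z(s),K(s,\cdot))ds-\int_t^TZ(s)dB(s)-\int_t^T\!\!\int_{\RR_0}K(s,\zeta)\tilde N(ds,d\zeta).
\]
Here $\alpha(s)=A(\cdot,\rho(s))$ for some Borel map $\rho:[0,T]\to\cP$ with $W(\rho(s),\cL(Y(s)))\le\eps$. A \emph{solution} of \eqref{bsde} is a $0$-solution.
\end{definition}

We write $\mu(t)=\cL(Y(t))$, $q(t)^2=|Z(t)|^2+\|K(t,\cdot)\|^2_{L^2_\nu}$, and call $e(s,t)=\EE\int_s^tq(r)^2dr$ the energy on $[s,t]$. By \eqref{ito}, the drift of $v_\beta(Y)$ is
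\begin{equation}\label{drift}
v_\beta'(Y)\,(f_\beta-f_{\alpha(t)})(Y,Z,K).
\end{equation}
So $v_\beta(Y)$ is a submartingale on any time interval where $\beta\le\alpha(t)$, and a supermartingale on any where $\beta\ge\alpha(t)$.

\begin{lemma}[A priori estimates]\label{apriori}
Every $\eps$-solution has the following properties.
\begin{itemize}
\item[(i)] $\EE^{\cF_\tau}\int_\tau^Tq(r)^2dr\le C$ for all stopping times $\tau\le T$.
\item[(ii)] $W(\mu(s),\mu(t))\le\EE|Y(t)-Y(s)|\le Ce(s,t)^{1/2}$.
\item[(iii)] $|U(Y(t))-U(\xi)|\le C\varpi(\eps)$.
\item[(iv)] If $\xi\in L_t$, then $Y(t)=\xi$.
\end{itemize}
\end{lemma}

\begin{proof}
For the constant $\beta=-\|A\|_\infty-1$, the drift \eqref{drift} is at least $q^2/C$ by \eqref{order}, while $v_\beta(Y)$ is bounded. This proves (i). Since $|f_\alpha|\le Cq^2$, we have $\EE|Y(t)-Y(s)|\le Ce(s,t)+e(s,t)^{1/2}$, and (ii) follows.

For (iii), take a partition $(t_j)$ of $[t,T]$ such that $\mu(\cdot)$ oscillates by at most $\delta$ on each interval. Let $\rho$ be a convex combination of $\mu(t_j)$ and $\mu(t_{j+1})$. By \eqref{drift} and \eqref{order},
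\[
\big|\EE[u(Y(t_{j+1}),\rho)-u(Y(t_j),\rho)]\big|\le C\varpi(\eps+\delta)\,e(t_j,t_{j+1}).
\]
By \eqref{local}, the same bound holds for $|U(\mu(t_{j+1}))-U(\mu(t_j))|$. Sum over $j$, use (i), and let $\delta\to0$.

For (iv), the submartingale property with $\beta=-\|A\|_\infty$ gives $v_\beta(Y(t))\le\EE^{\cF_t}[v_\beta(\xi)]=v_\beta(\xi)$. The choice $\beta=\|A\|_\infty$ gives $Y(t)\ge\xi$.
\end{proof}

\begin{lemma}[Approximation]\label{approx}
For every $\xi\in L_T$ and $\eps>0$ there is an $\eps$-solution.
\end{lemma}

\begin{proof}
Fix $\delta>0$. We work backwards from $t_0=T$ and $Y(T)=\xi$. Given $t_j>0$ and $Y(t_j)$, consider the process $\cC_t(Y(t_j),\mu(t_j))$, $t\le t_j$. By martingale representation and \eqref{ito}, it solves the bsde with driver $f_{A(\cdot,\mu(t_j))}$. Let $t_{j+1}$ be the smallest $t\ge0$ for which its energy on $[t,t_j]$ is at most $\delta$, and let $Y$ be this process on $[t_{j+1},t_j]$.

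Each step that does not reach $0$ has energy exactly $\delta$. The proof of Lemma \ref{apriori}(i) bounds the total energy on $[t_j,T]$, so we reach $0$ in finitely many steps. The proof of (ii) gives $W(\mu(t),\mu(t_j))\le C\sqrt\delta$ on $[t_{j+1},t_j]$, and this is at most $\eps$ for small $\delta$.
\end{proof}

\begin{lemma}[Convergence]\label{conv}
Let $Y^n$ be $\eps_n$-solutions with terminal value $\xi$, where $\eps_n\to0$. If $\sup_t\EE|Y^n(t)-Y^m(t)|\to0$ as $n,m\to\infty$, then the limit has a version which solves \eqref{bsde}.
\end{lemma}

\begin{proof}
The limit $Y$ is adapted, $I$-valued and continuous in $L^1$. Given $\delta\in(0,1)$, divide $[0,T]$ into closed intervals $J$ on each of which $A(\cdot,\mu(t))$ stays within $\delta/2$ of one of its values $\alpha_J$. For large $n$ we have $\alpha_J-\delta\le\alpha^n(t)\le\alpha_J+\delta$ on $J$. Passing to the limit, we see that on $J$
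\begin{equation}\label{subsuper}
v_{\alpha_J-\delta}(Y)\text{ is a submartingale},\qquad v_{\alpha_J+\delta}(Y)\text{ is a supermartingale}.
\end{equation}
Both are bounded and have continuous means. Hence $Y$ has a c\`adl\`ag version, which is a bounded semimartingale with integrable quadratic variation.

Martingales do not jump at predictable times. So by \eqref{subsuper} and the Doob--Meyer decomposition, a jump of $Y$ at such a time is both nonnegative and nonpositive. It follows that $dY=d\Lambda+ZdB+\int K\tilde N(dt,d\zeta)$, with $\Lambda$ continuous of finite variation and $Z,K$ square integrable. Now \eqref{ito} and \eqref{subsuper} give, as measures on $J$,
\[
-f_{\alpha_J-\delta}(Y,Z,K)dt\le d\Lambda\le-f_{\alpha_J+\delta}(Y,Z,K)dt .
\]
By \eqref{order}, $|d\Lambda+f(Y,Z,K,\mu(t))dt|\le C\delta q^2dt$. Let $\delta\to0$.
\end{proof}

\begin{theorem}\label{exist}
Under Assumption \ref{ass}(c), the mean-field bsde \eqref{bsde} has a unique solution for each $\xi\in L_T$, and $U(Y(t))=U(\xi)$ for all $t$. Moreover
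\[
\EE\big[\sup_t|Y_1(t)-Y_2(t)|^2\big]\le C\,\EE|\xi_1-\xi_2|^2,
\]
with a constant that does not depend on $T$ or $\nu$.
\end{theorem}

Changes of variable \cite{Ko} and BMO smallness \cite{Te} are standard tools for quadratic bsde's. Here we use the local utility itself as the new variable, and renew it each time a fixed amount of energy has been spent.

\begin{proof}
By Lemmas \ref{apriori}--\ref{conv}, it is enough to show that for all small $\eps\ge0$ any two $\eps$-solutions satisfy
\begin{equation}\label{stab}
\EE\big[\sup_t|Y_1(t)-Y_2(t)|^2\big]\le C\big(\EE|\xi_1-\xi_2|^2+\eps^2\big).
\end{equation}
By Lemma \ref{apriori}(i), we can divide $[0,T]$ into at most $1+C/\delta$ intervals on which $e_1+e_2\le\delta$. The number $\delta$ is chosen below.

Let $[s,t]$ be one of these intervals. Put $v=u(\cdot,\mu_1(t))$ and $V_i=v(Y_i)$. The integrands of $V_i$ are $\bar Z_i=v'(Y_i)Z_i$ and $\bar K_i=v(Y_i+K_i)-v(Y_i)$. The function $v_{\alpha_i(r)}\circ v^{-1}$ on $v(I)$ has index
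\[
\beta_i(r)=\frac{\alpha_i(r)-A(\cdot,\mu_1(t))}{v'}\circ v^{-1},
\]
and substitution in \eqref{drift} shows that the drift of $V_i$ is $-f_{\beta_i(r)}(V_i,\bar Z_i,\bar K_i)$.

Write $\widetilde V=V_1-V_2$, and let $\widetilde f$ be the difference of the two drivers. Set
\begin{gather*}
\bar q^2=\sum_{i=1}^2\big(|\bar Z_i|^2+\|\bar K_i\|^2_{L^2_\nu}\big),\qquad\widetilde q^{\,2}=|\bar Z_1-\bar Z_2|^2+\|\bar K_1-\bar K_2\|^2_{L^2_\nu},\\
S^2=\EE\sup_{[s,t]}\widetilde V^2,\qquad H^2=\EE\int_s^t\widetilde q^{\,2}dr .
\end{gather*}
It\^o's formula for $\widetilde V^2$ and the Burkholder--Davis--Gundy inequality give
\begin{equation}\label{energy}
S^2+H^2\le C\Big(\EE\,\widetilde V(t)^2+\EE\int_s^t|\widetilde V|\,|\widetilde f|\,dr\Big).
\end{equation}

On $[s,t]$ we have $W(\rho_1(r),\mu_1(t))\le\eps+C\sqrt\delta$ and $W(\rho_1(r),\rho_2(r))\le CS+2\eps$. By Assumption \ref{ass}(c),
\[
\|\beta_1(r)\|_{C^1}\le\eta,\qquad\|\beta_1(r)-\beta_2(r)\|_\infty\le C(S+\eps),
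\]
where $\eta=\eta(\eps,\delta)\to0$ as $\eps,\delta\to0$, uniformly over the solutions and the interval. So \eqref{order} and \eqref{lip}, applied on $v(I)$, give
\[
|\widetilde f|\le C\eta\big(\bar q^2|\widetilde V|+\bar q\,\widetilde q\,\big)+C(S+\eps)\bar q^2 .
\]
Applying Lemma \ref{apriori}(i) at the first time after $s$ at which $\widetilde V^2$ exceeds $\lambda$, we get
\[
\EE\int_s^t\widetilde V^2\bar q^2dr=\int_0^\infty\EE\int_s^t1_{\{\widetilde V^2>\lambda\}}\bar q^2dr\,d\lambda\le C\int_0^\infty\PP\Big(\sup_{[s,t]}\widetilde V^2\ge\lambda\Big)d\lambda=CS^2 .
\]
Also $\EE\int_s^t\bar q^2dr\le C\delta$. By the Cauchy--Schwarz inequality, \eqref{energy} becomes
\[
S^2+H^2\le C\Big(\EE\,\widetilde V(t)^2+\eta(S^2+SH)+\sqrt\delta\,S(S+\eps)\Big).
\]
Fix $\delta$ and an upper bound for $\eps$ so small that the terms in $S$ and $H$ on the right can be absorbed. This choice depends only on $u$ and $I$. Then $S^2\le C(\EE\,\widetilde V(t)^2+\eps^2)$. Since $v'$ is bounded above and below, the same estimate holds for $Y_1-Y_2$. Iterating over the bounded number of intervals gives \eqref{stab}.
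\end{proof}

\subsection{A closed formula}\label{closed}

Let $\ell\in C^2(\RR)$ with $\ell'>0$ and $\ell(0)=0$, and define $U$ by
\[
\EE[\ell(\xi-U(\xi))]=0 .
\]
For concave $\ell$, the functional $-U$ is a convex shortfall risk measure \cite{FS}. Implicit differentiation gives
\[
u(y,\mu)=\frac{\ell(y-U(\mu))}{\int\ell'(x-U(\mu))\mu(dx)},\qquad A(y,\mu)=-\frac{\ell''}{\ell'}\big(y-U(\mu)\big).
\]
By Lemma \ref{apriori}(iii), the index does not change along a solution, so $\ell(Y(t)-U(\xi))$ is a martingale. Hence
\begin{equation}\label{formula}
Y(t)=U(\xi)+\ell^{-1}\big(\EE^{\cF_t}[\ell(\xi-U(\xi))]\big).
\end{equation}
Conversely, this process satisfies $U(Y(t))=U(\xi)$ and therefore solves \eqref{bsde}.

\section{A comparison theorem and its converse}

We first show that \eqref{fanA} yields an order estimate for \eqref{bsde}. We then derive two bounds that every monotone conditional version of $U$ must obey.

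\subsection{An order estimate}

Crandall and Tartar \cite{CT} observed that for maps which conserve the integral, order preservation and $L^1$ contraction go together. We use their idea with $U$ as the conserved quantity.

\begin{lemma}\label{L1}
Suppose that Assumption \ref{ass}(b) and \eqref{fanA} hold. Then any two $\eps$-solutions satisfy
\[
\EE(Y_1(t)-Y_2(t))^+\le C\big(\EE(\xi_1-\xi_2)^++\varpi(\eps)\big),\qquad t\in[0,T].
\]
\end{lemma}

\begin{proof}
Let $\hat Y=Y_1\vee Y_2$ and $\hat\mu(r)=\cL(\hat Y(r))$. Take a partition $(t_j)$ of $[t,T]$ such that $\hat\mu$ oscillates by at most $\delta$ on each interval. Let $\rho$ be a convex combination of $\hat\mu(t_j)$ and $\hat\mu(t_{j+1})$, and put $\eta=\varpi(\delta)+\varpi(\eps)$. Since $\mu_i(r)\preceq\hat\mu(r)$, for $r\in[t_j,t_{j+1}]$ we have
\[
A(\cdot,\rho)\le A(\cdot,\hat\mu(r))+\varpi(\delta)\le A(\cdot,\mu_i(r))+\varpi(\delta)\le\alpha_i(r)+\eta .
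\]
By \eqref{drift} and \eqref{order}, the processes
\[
u(Y_i(r),\rho)+C\eta\int_{t_j}^r(q_1^2+q_2^2)ds,\qquad i=1,2,
\]
are submartingales on this interval. So is their maximum. Taking expectations and using \eqref{local}, we obtain
\[
U(\hat\mu(t_{j+1}))-U(\hat\mu(t_j))\ge-C\eta\,(e_1+e_2)(t_j,t_{j+1}).
\]
Summing and letting $\delta\to0$ gives $U(\hat Y(t))\le U(\xi_1\vee\xi_2)+C\varpi(\eps)$. With Lemma \ref{apriori}(iii) this yields
\[
U(\hat Y(t))-U(Y_2(t))\le U(\xi_1\vee\xi_2)-U(\xi_2)+C\varpi(\eps).
\]
Now apply \eqref{bilip} on both sides.
\end{proof}

\subsection{Monotone conditional versions}

\begin{definition}
Let $0<t<T$. A \emph{monotone conditional version} of $U$ at time $t$ is an order preserving map $\Phi:L_T\to L_t$ which is the identity on $L_t$ and satisfies $U(\Phi\xi)=U(\xi)$.
\end{definition}

For a dynamic extension, (E3) and (E4) give $U(\cE_t\xi)=U(\cE_0\xi)=U(\xi)$. So each $\cE_t$ with $0<t<T$ is a monotone conditional version.

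\begin{lemma}\label{sandwich}
Under Assumption \ref{ass}(a), let $\Phi$ be a monotone conditional version at time $t$. If $\eta^-\le\xi\le\eta^+$ with $\eta^\pm\in L_t$, then
\[
\cC_t(\xi,\cL(\eta^-))\le\Phi\xi\le\cC_t(\xi,\cL(\eta^+)).
\]
\end{lemma}

\begin{proof}
We prove the upper bound; the lower one is symmetric. For $D\in\cF_t$ put
\[
\xi_D=\xi1_D+\eta^+1_{D^c},\qquad\zeta_D=(\Phi\xi)1_D+\eta^+1_{D^c}.
\]
The variable $\xi_D$ dominates both $\xi$ and $a1_D+\eta^+1_{D^c}\in L_t$. Hence $\Phi\xi_D\ge\zeta_D$, and so $U(\xi_D)\ge U(\zeta_D)$.

The laws of $\xi_D$ and $\zeta_D$ lie within $(b-a)\PP(D)$ of $\mu^+=\cL(\eta^+)$. By \eqref{local} and the uniform continuity of $u$,
\[
\EE\big[1_D\big(u(\xi,\mu^+)-u(\Phi\xi,\mu^+)\big)\big]\ge-o(\PP(D)),
\]
uniformly in $D$. Since $\cF_t$ is atomless, any $D\in\cF_t$ can be divided into $n$ events of equal probability. Adding the $n$ inequalities and letting $n\to\infty$, we find that the left side is nonnegative for every $D\in\cF_t$. Thus $u(\Phi\xi,\mu^+)\le\EE^{\cF_t}[u(\xi,\mu^+)]$.
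\end{proof}

\begin{theorem}[Comparison Theorem]\label{comp}
Under Assumption \ref{ass}(b), the following are equivalent.
\begin{itemize}
\item[(i)] The mean-field bsde \eqref{bsde} has a unique solution for every $\xi\in L_T$, and $\xi_1\le\xi_2$ implies $Y_1(t)\le Y_2(t)$ for all $t$, $\PP$-a.s.
\item[(ii)] $U$ has a dynamic extension.
\item[(iii)] $U$ has a monotone conditional version at some time $t\in(0,T)$.
\item[(iv)] $U$ does not display the Allais paradox.
\item[(v)] $A(y,\mu)$ is nonincreasing in $\mu$ for the stochastic order.
\end{itemize}
In this case $\cE_t\xi=Y(t)$ is a dynamic extension. The implications {\rm(ii)$\Rightarrow$(iii)$\Rightarrow$(iv)} hold under Assumption \ref{ass}(a) alone.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Put $\cE_t\xi=Y(t)$. Then (E1) is assumed, and (E2) and (E4) follow from Lemma \ref{apriori}. Since $f(y,0,0,\mu)=0$, the stopped process $Y(\cdot\wedge t)$ solves \eqref{bsde} with terminal value $Y(t)$. Uniqueness gives (E3).

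(ii)$\Rightarrow$(iii) was noted above.

(iii)$\Rightarrow$(iv). Let $\mu\preceq\mu'$ and $P\in\cP$. Choose $\eta\le\eta'$ in $L_t$ with laws $\mu,\mu'$, and choose $X\in L_T$ with law $P$, independent of $\cF_t$. For $D\in\cF_t$ with $\PP(D)>0$, apply Lemma \ref{sandwich} to
\[
\xi=X1_D+\eta1_{D^c},\qquad\eta^-=a1_D+\eta1_{D^c},\qquad\eta^+=b1_D+\eta'1_{D^c}.
\]
On $D$ this gives $c(P,\cL(\eta^-))\le c(P,\cL(\eta^+))$. Letting $\PP(D)\to0$ we obtain \eqref{fanc}, and Lemma \ref{fan} applies.

(iv)$\Rightarrow$(v) is part of Lemma \ref{fan}.

(v)$\Rightarrow$(i). Lemma \ref{L1} with $\eps=0$ gives comparison, and hence uniqueness. It also shows that the $\eps$-solutions of Lemma \ref{approx} satisfy the hypothesis of Lemma \ref{conv} as $\eps\to0$. This gives existence.
\end{proof}

\section{Mean-field recursive utility}

By Lemma \ref{apriori}(iii), the mean-field recursive utility $Y(0)$ defined by \eqref{bsde} is the certainty equivalent of $\xi$ under $U$. We now show that, in the absence of jumps, the axioms (E1)--(E4) force this equation.

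\subsection{Representation theorem}

\begin{theorem}\label{rep}
Let $\nu=0$ and let Assumption \ref{ass}(b) hold. If $(\cE_t)$ is a dynamic extension of $U$, then $\cE_t\xi=Y(t)$ a.s.\ for all $t$ and $\xi\in L_T$, where $Y$ is the unique solution of
\[
dY(t)=\tfrac12A\big(Y(t),\cL(Y(t))\big)|Z(t)|^2dt+Z(t)dB(t),\qquad Y(T)=\xi .
\]
\end{theorem}

\begin{proof}
The solution exists and is unique by Theorem \ref{comp}. For $t=0$ both sides equal the certainty equivalent, so let $0<t<T$.

The variables $\cE_s\xi$ and $\cE_s\xi'$ lie between $\cE_s(\xi\wedge\xi')$ and $\cE_s(\xi\vee\xi')$, and $\cE_s$ preserves $U$. So \eqref{bilip} gives
\begin{equation}\label{CT}
\EE|\cE_s\xi-\cE_s\xi'|\le C\big(U(\xi\vee\xi')-U(\xi\wedge\xi')\big)\le C\,\EE|\xi-\xi'|
\end{equation}
for all $s$. Take a partition $t=t_0<\dots<t_n=T$ and write $Y_j=Y(t_j)$. By (E2) and (E3),
\[
\cE_t\xi-Y(t)=\sum_j\big(\cE_t\cE_{t_j}Y_{j+1}-\cE_tY_j\big).
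\]
Therefore, by \eqref{CT},
\begin{equation}\label{tele}
\EE|\cE_t\xi-Y(t)|\le C\sum_j\EE|\cE_{t_j}Y_{j+1}-Y_j| .
\end{equation}

Fix $\eps>0$, and take the partition so fine that $\mu(\cdot)$ oscillates by at most $\eps$ on each interval. Put
\[
\eta_j^-=(Y_j-\eps)\vee a,\qquad\eta_j^+=(Y_j+\eps)\wedge b,\qquad\xi_j=(Y_{j+1}\vee\eta_j^-)\wedge\eta_j^+,
\]
and let $\rho_j^\pm=\cL(\eta_j^\pm)$. The truncation error is
\[
r_j=\EE|Y_{j+1}-\xi_j|=\EE\big(|Y_{j+1}-Y_j|-\eps\big)^+ .
\]
By Lemma \ref{sandwich}, $\cE_{t_j}\xi_j$ lies between $\cC_{t_j}(\xi_j,\rho_j^-)$ and $\cC_{t_j}(\xi_j,\rho_j^+)$. The maps $\cE_{t_j}$ and $\cC_{t_j}(\cdot,\rho)$ are uniformly Lipschitz in $L^1$. Hence
\[
\EE|\cE_{t_j}Y_{j+1}-Y_j|\le Cr_j+C\sum_\pm\EE\big|\EE^{\cF_{t_j}}[u(Y_{j+1},\rho_j^\pm)]-u(Y_j,\rho_j^\pm)\big| .
\]
On $[t_j,t_{j+1}]$ we have $W(\rho_j^\pm,\mu(r))\le2\eps$. By \eqref{drift} and \eqref{order}, the last sum is at most $C\varpi(2\eps)e(t_j,t_{j+1})$. Inserting this in \eqref{tele}, we get
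\[
\EE|\cE_t\xi-Y(t)|\le C\sum_jr_j+C\varpi(2\eps).
\]

It remains to control $\sum_jr_j$, and this is where $\nu=0$ is used. Apply the inequality $(|x+y|-\eps)^+\le8\eps^{-3}x^4+2\eps^{-1}y^2$ to the martingale increment $x$ and the drift increment $y$. The Burkholder--Davis--Gundy inequality gives
\[
\sum_jr_j\le C_\eps\,\EE\sum_j\Big(\int_{t_j}^{t_{j+1}}|Z|^2dr\Big)^2 .
\]
By Lemma \ref{apriori}(i),
\[
\EE\Big(\int_0^T|Z|^2dr\Big)^2=2\,\EE\int_0^T|Z(r)|^2\,\EE^{\cF_r}\Big[\int_r^T|Z|^2ds\Big]dr<\infty .
\]
So $\sum_jr_j\to0$ as the mesh tends to zero, by dominated convergence. Finally let $\eps\to0$.
\end{proof}

\subsection{Examples}\label{examples}

Here $\nu$ is again arbitrary.

\begin{example}[Mean-variance utility]
Let $U(\xi)=\EE[\xi]-\gamma\operatorname{Var}(\xi)$ with $0<2\gamma(b-a)<1$. If $m$ is the mean of $\mu$, then $u(y,\mu)=y-\gamma(y-m)^2$, and the index $A=2\gamma/(1-2\gamma(y-m))$ decreases with $m$. Hence
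\[
dY(t)=\frac{\gamma\big(|Z(t)|^2+\|K(t,\cdot)\|^2_{L^2_\nu}\big)}{1-2\gamma\big(Y(t)-\EE[Y(t)]\big)}\,dt+Z(t)dB(t)+\int_{\RR_0}K(t,\zeta)\tilde N(dt,d\zeta),\qquad Y(T)=\xi,
\]
has a unique solution, obeys the comparison theorem, and gives $Y(0)=\EE[\xi]-\gamma\operatorname{Var}(\xi)$. This standard example of a time-inconsistent criterion is thus a mean-field recursive utility. Its driver has the form $g(y,z,k,\EE[Y(t)])$ considered in \cite{AHO}, but is quadratic. When $\nu=0$ it has no other dynamic extension.
\end{example}

\begin{example}[Shortfall risk measures]
For the preferences of Section \ref{closed}, condition \eqref{fanA} says that $-\ell''/\ell'$ is nondecreasing on $[a-b,b-a]$. So a dynamic extension exists exactly when $\ell'$ is log-concave on that interval, and then \eqref{formula} is one. If $\ell$ is concave and $\ell'$ is log-concave on $\RR$, we obtain a convex, law invariant risk measure with a monotone, time-consistent extension to all bounded payoffs. The entropic case of \cite{KS} is the one where $\log\ell'$ is affine.
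\end{example}

\begin{example}[Rank-dependent utility]
Let $U(\mu)=\int_a^bw(\mu((x,b]))\,dv(x)$, where $v$ is continuous and strictly increasing, $w\in C^1[0,1]$ and $w'>0$. Assumption \ref{ass}(a) holds with $u(y,\mu)=\int_a^yw'(\mu((x,b]))\,dv(x)$.

Fix $m\in(a,b)$, and for $0\le r\le s\le1$ let $\mu_{r,s}=(1-s)\delta_a+(s-r)\delta_m+r\delta_b$. For a law $P$ on $\{a,b\}$, we have $c(P,\mu_{r,s})\ge m$ exactly when
\[
P(\{b\})\,w'(r)\,(v(b)-v(m))\ge P(\{a\})\,w'(s)\,(v(m)-v(a)).
\]
Since $\mu_{r,r}\preceq\mu_{r,s}\preceq\mu_{s,s}$, condition \eqref{fanc} forces $1\le w'(r)/w'(s)\le1$. By Theorem \ref{comp} and Lemma \ref{fan}, $U$ has no monotone conditional version on all of $L_T$ unless $w$ is affine. This contrasts with the construction in \cite{MWZ} for monotone Markovian payoffs.
\end{example}

\section{Appendix}

\subsection{The filtration of a Poisson process}

We show that the uniqueness in Theorem \ref{rep} can fail in a filtration with jumps. The additional extensions solve bsde's that obey the comparison theorem although their drivers depend on the law of $K$.

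\begin{proposition}\label{poisson}
Let $(\cF_t)$ be generated by a single Poisson process $N$ of rate one, let $I=[0,1]$, and let $U(\xi)=\EE[\xi]-\frac14\operatorname{Var}(\xi)$. Then $U$ has infinitely many dynamic extensions.
\end{proposition}

\begin{proof}
For $I$-valued random variables $Y,R$ put $K=R-Y$ and $\Delta=1-\frac12(Y-\EE[Y])\in[\frac12,\frac32]$. Define
\[
g_\theta(Y,R)=\frac{-\frac14K^2+\theta\big((K^-)^2\,\EE[(K^+)^2]-(K^+)^2\,\EE[(K^-)^2]\big)}{\Delta},\qquad H=g_\theta+K+\lambda Y .
\]
Differentiate $H$ in a direction $(\dot Y,\dot R)$ with $\dot Y,\dot R\ge0$. For $\theta=0$ the derivative is at least
\[
\tfrac13\dot R+(\lambda-C)\dot Y+\tfrac1{18}K^2\,\EE[\dot Y].
\]
The term in $\theta$ adds at least $-C\theta(\dot R+\dot Y+K^2\EE[\dot Y])$, because the contributions of $\dot R$ inside the expectations are nonnegative. So for small $\theta\ge0$ and large $\lambda$, the map $H$ is nondecreasing in $(Y,R)$. It is Lipschitz in $L^2$, and $0=H(0,0)\le H\le H(1,1)=\lambda$.

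Consider the equation
\[
dY(t)=-g_\theta\big(Y(t-),Y(t-)+K(t)\big)dt+K(t)d\tilde N(t),\qquad Y(T)=\xi ,
\]
that is, $dY=-(H-\lambda Y)dt+KdN$. We solve it by Picard iteration from $Y^0=K^0=0$, evaluating $H$ at the previous iterate. The solution of the linear equation at each step is
\begin{equation}\label{picard}
Y^{n+1}(t)=\EE^{\cF_t}\Big[\Gamma(t,T)\xi+\int_t^T\Gamma(t,s)H^n(s)ds\Big],\qquad\Gamma(t,s)=e^{(1-\lambda)(s-t)}1_{\{N(s)=N(t)\}} .
\end{equation}
An inequality between two processes carries over, $dt\otimes d\PP$-a.e., to their post-jump values $Y(t-)+K(t)$. By induction, the iterates are $I$-valued and nondecreasing in $\xi$. The usual contraction argument in an exponentially weighted norm, as in \cite[Theorem 3.3]{AHO}, gives convergence, and uniqueness on each interval $[t,T]$.

Hence $\cE_t^\theta\xi=Y(t)$ satisfies (E1). Since $g_\theta(Y,Y)=0$, it also satisfies (E2) and (E3). Property (E4) follows from
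\[
\frac d{dt}U(Y(t))=-\EE[\Delta g_\theta]-\tfrac14\EE[K^2]=0 .
\]

Finally, let $\xi$ be the indicator that exactly one of the events $\{N(T/2)>0\}$ and $\{N(T)>N(T/2)\}$ occurs. By \eqref{picard}, $Y(t)$ is within $\lambda(T-t)$ of the value that $\xi$ takes if there is no jump after $t$. So for almost every $t$ near $T$, $K(t)$ takes both signs with positive probability, and the coefficient of $\theta$ in the driver is not zero. The same process therefore cannot solve the equation for two values of $\theta$.
\end{proof}

\end{document}
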